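# Bayesian Inference with Unlimited Evidence: A Sharp Threshold in the Evidence Load

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dagum and Luby showed that inference in a belief network can be approximated in polynomial time when a constant number of nodes is observed, and neither these nodes nor the query node have extreme conditional probabilities. We replace the limit on the number of observations by a local condition. The *load* of an instance measures how much evidence a single hidden node reaches in a percolation process defined by the conditional-probability tables.

For a binary network with $n$ hidden nodes and load at most $\lambda<1$, we prove that Gibbs sampling of the random numbers used by likelihood weighting has relaxation time at most $n/(1-\lambda)$. This gives a randomized relative approximation of $\Pr[\mathcal E=e]$ in time polynomial in the input size and $1/(1-\lambda)$. The same holds for $\Pr[X=x\mid\mathcal E=e]$ when $X$ has no extreme probabilities. Beyond the load bound, nothing is assumed about the number of observations, the depth, the degrees, or the hidden tables, which may be deterministic.

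The constant 1 is sharp. For every $c>0$, approximating $\Pr[\mathcal E=e]$ is NP-hard at load $1+c$, even with bounded depth, bounded degrees and no extreme probabilities. The main tool is a local form of the Holley–Stroock perturbation lemma.

**Keywords:** Bayesian inference, belief networks, Gibbs sampling, percolation

## 1 Approximation with Many Observations

Inference in belief networks is NP-hard, whether exact [5] or approximate [7]. Dagum and Luby [8] found a broad exception. Suppose that $k$ nodes are observed or queried, and that the conditional probability of each one's specified value varies by a factor of at most $\sigma$ as its parents vary. Their *bounded-variance algorithm*, a form of likelihood weighting [12, 23], then needs $O(\sigma^k)$ samples for fixed accuracy. The hidden part of the network is arbitrary.

In diagnosis and monitoring, however, a large fraction of the nodes may be observed. Dagum and Luby raised this issue, and proved that approximation is NP-hard with polynomially many observations, even when $\sigma$ is near 1. Their reduction attaches a great many observations to each hidden variable. It leaves open what happens when the evidence is plentiful but spread out.

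Other algorithms that allow many observations restrict the hidden part of the network.

- The bounds of Dagum and Chavez [6] depend on a dependence value of the whole network.
- Dobrushin's condition [9] is local. Its standard form for many-body interactions [24] requires all tables, including the hidden ones, to be weak, and charges each table in proportion to its number of arguments.
- Barvinok [4] reduces this charge to a square root for Lipschitz interactions among independent variables.
- Sharper criteria are known for pairwise interactions [2, 13], and there are algorithms for particular two-layer networks [16, 19].

To our knowledge, no previous criterion allows unlimited evidence together with arbitrary depth, arbitrary in-degree and extreme hidden probabilities, while containing the tractable case of [8]. We give such a criterion and show that its threshold is exact.

We use the following notion of approximation.

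> RANDOMIZED RELATIVE APPROXIMATION of $P$: given $\epsilon,\delta\in(0,1)$, output a number that lies in $[(1-\epsilon)P,(1+\epsilon)P]$ with probability at least $1-\delta$.

Section 2 defines the load. Section 3 gives the algorithm for load below 1, and Section 4 proves hardness above 1. Together they also locate the threshold for a simpler parameter, the expected amount of evidence that a node reaches. At large depth $d$, that threshold has order $1/d$.

## 2 Global Versus Local Variance Bounds

All nodes are binary. Each conditional probability is a multiple of $1/M$, for an integer $M$ given in binary, and can be computed in polynomial time from the values of the parents. Tables need not be listed explicitly. We assume that $\Pr[\mathcal E=e]>0$.

Substitute the observed values into all tables. Number the hidden nodes $1,\dots,n$ so that parents precede children, and write $\pi(\cdot)$ for the set of *hidden* parents of a node.

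**Observed nodes.** For an observed node $a$, the *weight* $\omega_a$ is the conditional probability of its observed value, as a function of the values of $\pi(a)$. Put

$$\sigma_a=\frac{\max\omega_a}{\min\omega_a},\qquad \alpha_a=1-\frac1{\sigma_a}.$$

Thus $\sigma_a$ is the local variance bound of [8] at $a$. We call $\alpha_a$ the *strength* of $a$.

**Hidden nodes.** For a hidden node $v$, let $l_v$ and $u_v$ be the least and greatest values of $\Pr[v=1\mid\pi(v)]$, and put $p_v=u_v-l_v$.

Likelihood weighting draws a *seed* $\xi$ from the uniform distribution $\nu$ on $\Omega=\{0,1/M,\dots,(M-1)/M\}^n$. It visits the hidden nodes in order, and sets $v=1$ exactly when $\xi_v<\Pr[v=1\mid\pi(v)]$. Each weight thereby becomes a function of $\xi$, and

$$\Pr[\mathcal E=e]=\mathbf E_\nu\prod_a\omega_a. \tag{1}$$

If the seed is instead drawn with probability proportional to $\prod_a\omega_a$, the hidden nodes have their posterior distribution.

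**Percolation.** Call $v$ *open* if $l_v\le\xi_v<u_v$. Nodes are open independently, with probabilities $p_v$. A node that is not open takes its value from $\xi_v$ alone.

Say that $v$ *reaches* an observed node $a$ if some directed path from $v$ to $a$ has all its interior nodes hidden and open. In particular, a parent of $a$ always reaches $a$.

Evidence can make open nodes more likely, so we need a safety margin. For $t_v\in[1,\infty]$, multiply the odds that $v$ is open by $t_v$. The resulting probability is

$$q_v=\frac{t_vp_v}{1-p_v+t_vp_v},$$

interpreted as a limit when $t_v=\infty$. Let $\Pr_t$ denote the law under which nodes are open independently with probabilities $q_v$, and define

$$\Lambda_v(t)=\sum_a\alpha_a\Pr\nolimits_t[v\text{ reaches }a].$$

When all the $t_v$ equal one number $t$, write $\Lambda(t)=\max_v\Lambda_v(t)$.

**Definition.** An instance has *load at most $\lambda$* if there are $t_v\in(1,\infty]$ such that

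$$\Lambda_v(t)\le\lambda\,(1-1/t_v)\quad\text{for every hidden node }v. \tag{2}$$

For example, the load is at most $\Lambda(\infty)$, and at most $2\Lambda(2)$. If it is at most $\lambda<1$, then every $\sigma_a\le 1/(1-\lambda)$, because a nonconstant weight has a hidden parent.

A sufficient condition for (2) can be checked in one pass from children to parents. By a union bound, $\Lambda_v(t)\le r_v$, where

$$r_v=\sum_{\text{observed children }a}\alpha_a+\sum_{\text{hidden children }c}q_c\,r_c. \tag{3}$$

If $0<r_v\le\lambda$, define $t_v$ by $1-1/t_v=r_v/\lambda$ and continue. If $r_v=0$, any $t_v>1$ will do.

## 3 Randomized Approximation

### 3.1 The Seed-Resampling Algorithm

The usual Gibbs sampler [21] updates the values of nodes, and deterministic tables can prevent it from moving. We update the seed instead. This change of variables is known in statistics as a non-centered parametrization [20]. Our contribution is its analysis.

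For a set $J$ of observed nodes, let $\omega_J=\prod_{a\in J}\omega_a$, and let $\mu_J$ be the distribution on $\Omega$ proportional to $\omega_J$. Observed nodes outside $J$ remain fixed at their observed values.

> **Seed resampling** $(J,T)$
>
> Draw $\xi$ from $\nu$. Repeat $T$ times:
>
> 1. Choose a hidden node $v$ uniformly. Let $P=\Pr[v=1\mid\pi(v)]$ at the current values.
> 2. For $z=0,1$, set $v=z$, recompute the later nodes from their existing seeds, and let $W_z$ be the resulting value of $\omega_J$.
> 3. With probability $PW_1/(PW_1+(1-P)W_0)$, redraw $\xi_v$ uniformly from its possible values below $P$. Otherwise redraw it uniformly from the remaining values. Update the nodes.
>
> Return $\xi$.

Given the other coordinates, $\omega_J$ depends on $\xi_v$ only through the value of $v$. Each step therefore redraws $\xi_v$ from its conditional distribution under $\mu_J$. The algorithm does not use the numbers $t_v$.

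**Theorem 1** *Suppose that the load is at most $\lambda<1$. For every $J$, seed resampling has spectral gap at least $(1-\lambda)/n$. Its output is within total variation distance $\tau$ of $\mu_J$ whenever*

$$T\ge\frac n{1-\lambda}\Big(\frac12\sum_{a\in J}\ln\sigma_a+\ln\frac1\tau\Big).$$

**Corollary 2** *Given a binary network and a bound $\lambda<1$ on its load, the following can be done in time polynomial in the input size, $1/(1-\lambda)$, $1/\epsilon$ and $\ln(1/\delta)$:*

1. *sampling from the posterior within total variation distance $\epsilon$;*
2. *randomized relative approximation of $\Pr[\mathcal E=e]$.*

*The same holds for randomized relative approximation of $\Pr[X=x\mid\mathcal E=e]$, in time that is also polynomial in $\sigma_X=\max\Pr[X=x\mid\pi(X)]/\min\Pr[X=x\mid\pi(X)]$.*

### 3.2 Proof of Polynomial Runtime

We first show that many reweightings can be applied to a distribution at little cost if they depend on nearly independent information. We then show that the load controls the overlap of this information in a belief network.

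#### 3.2.1 A Local Perturbation Lemma

In this subsection, $\nu$ is any positive distribution on a finite set $\Omega$. Fix partitions $\mathcal G_1,\dots,\mathcal G_n$ and $\mathcal F_1,\dots,\mathcal F_m$ of $\Omega$. A function is *measurable* for a partition if it is constant on each class. For a distribution $\rho$, write $\rho_K=\rho(\cdot\mid K)$, and put

$$\mathcal D_\rho(f)=\sum_i\mathbf E_\rho\operatorname{Var}_\rho(f\mid\mathcal G_i)=\min_{h_1,\dots,h_n}\mathbf E_\rho\sum_i(f-h_i)^2, \tag{4}$$

where $h_i$ ranges over the $\mathcal G_i$-measurable functions.

Let $\mathcal K$ be a family of nonempty subsets of $\Omega$ that contains $\Omega$. Assume that every nonempty intersection of a member of $\mathcal K$ with a class of some $\mathcal F_a$ is again in $\mathcal K$.

**Lemma 3** *Let $\lambda,\alpha_1,\dots,\alpha_m\in(0,1)$. Suppose that, for every $K\in\mathcal K$ and every $f$,*

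$$\operatorname{Var}_{\nu_K}f\le C\,\mathcal D_{\nu_K}(f), \tag{5}$$

$$\sum_a\alpha_a\operatorname{Var}_{\nu_K}\big(\mathbf E_{\nu_K}[f\mid\mathcal F_a]\big)\le\lambda\operatorname{Var}_{\nu_K}f. \tag{6}$$

*Let each $\omega_a$ be positive and $\mathcal F_a$-measurable, with $\min\omega_a\ge(1-\alpha_a)\max\omega_a$. Then the distribution $\mu\propto\nu\prod_a\omega_a$ satisfies*

$$\operatorname{Var}_\mu f\le\frac C{1-\lambda}\,\mathcal D_\mu(f)\quad\text{for every }f.$$

When $m=1$, inequality (6) always holds with $\lambda=\alpha_1$, and we recover the variance form of the Holley–Stroock lemma [14]. Applying that lemma $m$ times would lose the factor $\prod_a(1-\alpha_a)^{-1}$, which is also the worst-case cost of the bounded-variance algorithm. Hypothesis (6) is a weighted form of spectral independence [3]. It is required only of the distribution *before* reweighting.

PROOF Let $\mu^j\propto\nu\,\omega_1\cdots\omega_j$ and $C'=C/(1-\lambda)$. We prove the following statement by induction on $j$.

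> $(\mathrm P_j)$ For every $K\in\mathcal K$, every $f$, all $\mathcal G_i$-measurable $h_i$, and all $\mathcal F_b$-measurable $g_b$ with $b>j$,
> $$\operatorname{Var}_{\mu^j_K}\Big(f+\sum_{b>j}g_b\Big)\le\mathbf E_{\mu^j_K}\Big[C'\sum_i(f-h_i)^2+\sum_{b>j}\frac{g_b^2}{\alpha_b}\Big].$$

By (4), statement $(\mathrm P_m)$ with $K=\Omega$ is the lemma. Each auxiliary function $g_j$ will be used once, to pay for the weight $\omega_j$.

*Base case.* Work under $\nu_K$, and let $G=\sum_bg_b$. By Cauchy–Schwarz and (6),

$$\operatorname{Var}G=\sum_b\operatorname{Cov}\big(g_b,\mathbf E[G\mid\mathcal F_b]\big)\le\Big(\sum_b\frac{\mathbf Eg_b^2}{\alpha_b}\Big)^{1/2}(\lambda\operatorname{Var}G)^{1/2}.$$

Hence $\operatorname{Var}G\le\lambda\sum_b\mathbf Eg_b^2/\alpha_b$. Also,

$$\operatorname{Var}(f+G)\le\frac{\operatorname{Var}f}{1-\lambda}+\frac{\operatorname{Var}G}{\lambda}.$$

Together with (4) and (5), these inequalities give $(\mathrm P_0)$.

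*Inductive step.* Assume $(\mathrm P_{j-1})$, and fix $K$ and the functions appearing in $(\mathrm P_j)$. Write $\alpha=\alpha_j$, $\rho=\mu_K^{j-1}$, $\rho'=\mu_K^j$, and

$$F=f+\sum_{b>j}g_b,\qquad Q=C'\sum_i(f-h_i)^2+\sum_{b>j}\frac{g_b^2}{\alpha_b}.$$

Since $\omega_j$ is $\mathcal F_j$-measurable, $\rho$ and $\rho'$ have the same conditional distributions given $\mathcal F_j$. The following functions on $K$ are therefore the same under both:

$$H=\mathbf E[F\mid\mathcal F_j],\qquad U=\mathbf E[Q\mid\mathcal F_j]-\operatorname{Var}(F\mid\mathcal F_j).$$

Apply $(\mathrm P_{j-1})$, with $g_j=0$, to each nonempty intersection of $K$ with a class of $\mathcal F_j$. This shows that $U\ge0$ pointwise.

Next apply $(\mathrm P_{j-1})$ to $K$ itself, with $g_j=\frac{\alpha}{1-\alpha}(H-\mathbf E_\rho H)$. By the law of total variance,

$$\mathbf E_\rho\operatorname{Var}(F\mid\mathcal F_j)+\frac{\operatorname{Var}_\rho H}{(1-\alpha)^2}\le\mathbf E_\rho Q+\frac{\alpha\operatorname{Var}_\rho H}{(1-\alpha)^2}.$$

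Thus $\operatorname{Var}_\rho H\le(1-\alpha)\mathbf E_\rho U$.

Let $R$ be the maximum of $\rho'/\rho$ on $K$. The minimum is at least $(1-\alpha)R$. Because $U\ge0$,

$$\operatorname{Var}_{\rho'}H\le R\operatorname{Var}_\rho H\le(1-\alpha)R\,\mathbf E_\rho U\le\mathbf E_{\rho'}U.$$

Adding $\mathbf E_{\rho'}\operatorname{Var}(F\mid\mathcal F_j)$ to both ends gives $\operatorname{Var}_{\rho'}F\le\mathbf E_{\rho'}Q$, which is $(\mathrm P_j)$. □

#### 3.2.2 Backward Exploration

We return to the space of seeds. For a set $S$ of hidden nodes, let $C(S,\xi)$ be the smallest set that contains $S$ and contains $\pi(v)$ for each of its open members $v$. A node reaches $a$ exactly when it belongs to $C(\pi(a),\xi)$.

A backward search from $S$ finds $C(S,\xi)$ while inspecting only the coordinates in that set. Hence, if $\xi'$ agrees with $\xi$ on $C(S,\xi)$, then $C(S,\xi')=C(S,\xi)$. Agreement on $C(S,\xi)$ is therefore an equivalence relation. Let $\mathcal F_S$ be its partition.

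If $S\subseteq S'$, then $\mathcal F_{S'}$ refines $\mathcal F_S$. By induction along the order of the nodes, the inspected coordinates determine the values of all nodes in $C(S,\xi)$. In particular, $\omega_a$ is $\mathcal F_{\pi(a)}$-measurable.

Consider a subcube of $\Omega$ obtained by fixing the coordinates in a set $A$. Call it *sealed* if $\pi(v)\subseteq A$ for every $v\in A$ whose fixed coordinate makes it open. The whole space is sealed. So is every class of every $\mathcal F_S$, and so is every nonempty intersection of sealed subcubes.

This restriction matters. Fixing arbitrary coordinates could force open every path from a free node to the evidence. Passing to a sealed subcube cannot increase what a free node reaches.

We need one elementary inequality, which explains the definition of $q_v$.

**Lemma 4** *Let $O$ be an event of probability $p$. Let $y$ be a fixed vector in a Euclidean space, and let $D$ be a random vector with mean zero. For $t\in(1,\infty]$, put $q=tp/(1-p+tp)$ and $\kappa=1/(1-1/t)$. Then*

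$$\mathbf E\big[\mathbf 1_O\|y+D\|^2\big]\le q\|y\|^2+\kappa\,\mathbf E\|D\|^2.$$

PROOF The cases $p=0,1$ are immediate, since $\kappa\ge1$. Otherwise let $b=\mathbf E[D\mid O]$ and $V=\mathbf E[\mathbf 1_O\|D-b\|^2]$. The left side equals $V+p\|y+b\|^2$. Since $\mathbf E[D\mid O^c]=-pb/(1-p)$,

$$\mathbf E\|D\|^2\ge V+\frac p{1-p}\|b\|^2.$$

Put $\theta=p/q$, so that $1-\theta=(1-p)/\kappa$. By convexity,

$$p\|y+b\|^2\le\frac p\theta\|y\|^2+\frac p{1-\theta}\|b\|^2=q\|y\|^2+\frac{\kappa p}{1-p}\|b\|^2.$$

Adding $V\le\kappa V$ completes the proof. □

The next proof removes the last node of a set and compares the result with percolation. We take that pattern from Polyanskiy and Wu [22], who refined a bound of Evans and Schulman [11] on the information transmitted from a single source. Here every node is a source, and Lemma 4 controls the cross terms between sources. If no hidden node has a hidden parent, the statement reduces to the variance inequality for overlapping sets of independent variables used by Madiman and Barron [18].

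**Lemma 5** *Suppose that the load is at most $\lambda$. Under the uniform distribution on any sealed subcube, every $f$ satisfies*

$$\sum_a\alpha_a\operatorname{Var}\big(\mathbf E[f\mid\mathcal F_{\pi(a)}]\big)\le\lambda\operatorname{Var}f.$$

PROOF Let $A$ be the set of fixed coordinates. A backward search never passes from a node of $A$ to a node outside $A$. On the subcube, $\mathcal F_S$ is therefore the partition defined by searching from $S\setminus A$ in the graph with $A$ deleted, keeping the same open events. Deleting nodes cannot increase any $\Lambda_v(t)$. The argument below uses only the graph, the independence of the coordinates and the probabilities $p_v$. We may thus assume that $A$ is empty.

Assume also that $\mathbf Ef=0$. Let $f_v=\mathbf E[f\mid\xi_1,\dots,\xi_v]$, with $f_0=0$, and let $d_v=f_v-f_{v-1}$. In the $L^2$ norm, $\operatorname{Var}f=\sum_v\|d_v\|^2$. Put $\kappa_v=1/(1-1/t_v)$ and $N(S)=\|\mathbf E[f\mid\mathcal F_S]\|^2$. We claim that

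$$N(S)\le\sum_u\kappa_u\Pr\nolimits_t[u\in C(S)]\,\|d_u\|^2. \tag{7}$$

Both sides vanish when $S$ is empty. Otherwise let $v$ be the last node of $S$, and put $S_0=S\setminus\{v\}$ and $S_1=S_0\cup\pi(v)$. Then $C(S)=\{v\}\cup C(S_1)$ if $v$ is open, and $C(S)=\{v\}\cup C(S_0)$ if it is not.

On functions of $\xi_1,\dots,\xi_{v-1}$, let $\Pi_0$ and $\Pi_1$ be the conditional expectations given $\mathcal F_{S_0}$ and $\mathcal F_{S_1}$. Their difference $\Pi=\Pi_1-\Pi_0$ is an orthogonal projection whose range is orthogonal to that of $\Pi_0$.

For each value $s$ of $\xi_v$, let $d^s$ be the function $d_v$ with $\xi_v$ fixed at $s$. Then $\mathbf E_sd^s=0$. On the event $\xi_v=s$,

$$\mathbf E[f\mid\mathcal F_S]=\Pi_0(f_{v-1}+d^s)+\mathbf 1_{\{v\text{ open}\}}\,\Pi(f_{v-1}+d^s).$$

Taking squared norms and averaging over $s$ gives

$$N(S)=N(S_0)+\mathbf E_s\|\Pi_0d^s\|^2+\mathbf E_s\big[\mathbf 1_{\{v\text{ open}\}}\|\Pi f_{v-1}+\Pi d^s\|^2\big].$$

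Apply Lemma 4 to the last term. We have $\|\Pi f_{v-1}\|^2=N(S_1)-N(S_0)$ and $\|\Pi_0d^s\|^2+\|\Pi d^s\|^2\le\|d^s\|^2$. Since $\kappa_v\ge1$,

$$N(S)\le(1-q_v)N(S_0)+q_vN(S_1)+\kappa_v\|d_v\|^2.$$

The right side of (7) satisfies the same recursion with equality. Induction on the last node of $S$ proves (7).

Finally, take $S=\pi(a)$ in (7), multiply by $\alpha_a$, and sum. By (2),

$$\sum_a\alpha_aN(\pi(a))\le\sum_v\kappa_v\Lambda_v(t)\|d_v\|^2\le\lambda\operatorname{Var}f.\qquad\square$$

#### 3.2.3 Proof of Theorem 1

Discard constant weights. We may assume that $\lambda>0$, since the case $\lambda=0$ follows by a limit.

Apply Lemma 3 to the weights in $J$. Let $\mathcal K$ be the family of sealed subcubes, let $\mathcal F_a=\mathcal F_{\pi(a)}$, and let $\mathcal G_v$ be the partition by all coordinates other than $\xi_v$. The uniform distribution on a subcube is a product distribution, so (5) holds with $C=1$ by the Efron–Stein inequality [10]. Lemma 5 gives (6). Therefore

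$$(1-\lambda)\operatorname{Var}_{\mu_J}f\le\mathcal D_{\mu_J}(f).$$

The Dirichlet form of seed resampling is $\mathcal D_{\mu_J}/n$, so its spectral gap is at least $(1-\lambda)/n$.

The transition operator is an average of orthogonal projections, so it has no negative eigenvalues. The initial distribution satisfies $\chi^2(\nu\,\|\,\mu_J)\le\max(\nu/\mu_J)\le\prod_{a\in J}\sigma_a$. After $T$ steps, the total variation distance is thus at most

$$\frac12\Big(\prod_{a\in J}\sigma_a\Big)^{1/2}\exp\big(-(1-\lambda)T/n\big).\qquad\square$$

Corollary 2 follows by a standard product estimator, given in the appendix.

### 3.3 Discussion of the Load Condition

The proof uses only that each weight is a positive function of a specified set of hidden nodes. We may therefore merge several weights into their product, or split a weight into factors, before computing the load.

Merge all the weights into one, and take every $t_v=\infty$. The load is then at most $1-1/\prod_a\sigma_a$. Corollary 2 thus contains the polynomial-time guarantee of [8], although with a larger polynomial.

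Without merging, the choice $t_v=\infty$ gives a condition that ignores the hidden tables. It suffices that the strengths of the observed descendants of each hidden node sum to at most $\lambda<1$. The hidden part of the network may then be any Boolean circuit.

Finite values of $t_v$ allow a node to have any amount of evidence below it. Suppose that each hidden node has one observed child, with $\sigma_a\le4/3$, and that its hidden children satisfy $\sum_cp_c\le1/5$. Recursion (3) gives $\Lambda(2)\le5/12$, so the load is at most $5/6$. This covers temporal networks of any width, duration and in-degree, with an observation of every variable at every time.

The margin can also be expressed through depth. Define the *depth* as the largest number of nodes on a directed path of hidden nodes that ends at a parent of an observed node.

**Corollary 6** *If the depth is at most $d$ and $\Lambda(1)\le1/(4d)$, then the load is at most $3/4$.*

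PROOF For $d=1$, take $t=\infty$. For $d\ge2$, take $t=d/(d-1)$. The original percolation is obtained from $\Pr_t$ by retaining each open node independently with probability $p_v/q_v\ge1/t$. A path witnessing that $v$ reaches $a$ has at most $d-1$ interior nodes, so it survives with probability at least $t^{-(d-1)}>1/3$. Hence $\Lambda(t)\le3\Lambda(1)$, while $1-1/t=1/d$. □

Individual observations need not be weak. Consider a noisy-OR network with leaks $\ell_v$ and arc probabilities $s_{uv}$. In such a network, $v=0$ with conditional probability $(1-\ell_v)\prod(1-s_{uv})$, where the product is over the parents $u$ that equal 1. Put $b_a=\ell_a$ if $a$ is observed to be 1, and $b_a=1$ if it is observed to be 0.

**Corollary 7** *Suppose that $b=\min_ab_a>0$, and that every hidden node $v$ of a noisy-OR network satisfies*

$$\sum_a\frac1{b_a}\sum_{\gamma:\,v\to a}\ \prod_{(x,y)\in\gamma}2s_{xy}\le\frac14,$$

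*where $\gamma$ ranges over directed paths with hidden interior nodes. Then posterior sampling and randomized relative approximation of $\Pr[\mathcal E=e]$ take time polynomial in the input size, $1/b$, $1/\epsilon$ and $\ln(1/\delta)$.*

PROOF An *$s$-copy* of a node $u$ is a hidden child of $u$ alone, which is 0 when $u=0$ and is 1 with probability $s$ when $u=1$. It is open with probability $s$.

Subdivide each arc $(u,v)$ from a hidden node to a hidden node or a positive observation by an $s_{uv}$-copy of $u$, and give the arc from the copy to $v$ probability 1. The distribution of the original nodes is unchanged. A positive observation has strength at most $1-\ell_a$. The weight of a negative observation splits into a constant and one factor of strength $s_{ua}$ for each hidden parent $u$.

Take $t_v=2/\ell_a$ at each copy that feeds a positive observation $a$, and $t_v=2$ elsewhere. At a node of the first kind,

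$$\frac{\Lambda_v(t)}{1-1/t_v}\le\frac{1-\ell_a}{1-\ell_a/2}\le1-\frac{\ell_a}2.$$

At every other node, a union bound over paths, with $q_c\le t_cp_c$ at the copies, gives $\Lambda_v(t)\le1/4$. The load is therefore at most $1-b/2$. □

## 4 Complexity of Approximation Above the Threshold

For a common value $t>1$, Theorem 1 applies when $\Lambda(t)<1-1/t$. We now show that the problem is hard when $\Lambda(t)$ may exceed $1-1/t^2$. The reduction uses a tree that turns many moderate observations into one very strong observation without increasing $\Lambda(t)$. Its last step is the familiar reduction from independent sets at large activity [17].

**Theorem 8** *Fix $t\in[1,\infty)$ and $\Lambda_0>1-1/t^2$. There is a constant $c>0$ such that approximating $\Pr[\mathcal E=e]$ within a factor $2^{cn}$ is NP-hard for binary networks with $\Lambda(t)\le\Lambda_0$. This holds with bounded depth, bounded degrees, and all conditional probabilities bounded away from 0 and 1, where the bounds depend only on $t$ and $\Lambda_0$. Unless $\mathbf{NP}=\mathbf{RP}$, this class also has no polynomial-time randomized relative approximation of $\Pr[X=x\mid\mathcal E=e]$.*

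PROOF Choose rational numbers $\sigma>t^2$ and $\beta\in(0,1)$ with $1-1/\sigma+\beta\le\Lambda_0$. At $p=1/(1+t)$ we have $2p+p^2(t^2-1)=1$. We may therefore choose a rational $p\le1/(1+t)$ with

$$2p+p^2(\sigma-1)>1. \tag{8}$$

Under $\Pr_t$, a $p$-copy is open with probability at most $1/2$.

*Amplifiers.* An amplifier of height 0 at a node $v$ is an observed child whose weight is $1/2$ if $v=1$ and $1/(2\sigma)$ if $v=0$. An amplifier of height $h+1$ consists of two $p$-copies of $v$, each carrying an amplifier of height $h$.

Let $y_h$ be the likelihood ratio of the amplifier's evidence for $v=1$ against $v=0$. Then $y_0=\sigma$ and $y_{h+1}=(1-p+py_h)^2$. With $z_h=y_h-1$, this becomes

$$z_{h+1}=z_h(2p+p^2z_h). \tag{9}$$

By (8), $y_h$ tends to infinity. Yet $v$ reaches each of the $2^h$ observations with probability at most $2^{-h}$. The amplifier thus contributes at most $1-1/\sigma$ to $\Lambda_v(t)$.

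*The network.* There is a constant $\gamma>0$ for which it is NP-hard to estimate the independence number $\iota(G)$ of a cubic graph $G$ on $N$ vertices within $\gamma N$. This follows from APX-hardness [1] and the bound $\iota(G)\ge N/4$. Choose the following constants in order:

- $F=2^{\lceil4/\gamma\rceil}$;
- the least integer $R$ with $(1-\beta/4)^R\le1/F$;
- $p'=1/\lceil3Rt\rceil$;
- the least $h$ with $y_h\ge1/p'$.

Put $L=1-p'+p'y_h$ and $\phi=p'y_h/L$. Then $\phi\ge1/2$.

Create one root for each vertex of $G$, with prior odds $F/L^{3R}$ of being 1. For each edge $uv$, repeat the following $R$ times. Create a $p'$-copy of $u$ and a $p'$-copy of $v$, each carrying an amplifier of height $h$. Give the two copies a common observed child, whose weight is $(1-\beta)/2$ if both are 1 and $1/2$ otherwise.

At every hidden node other than a root, $\Lambda_v(t)\le1-1/\sigma+\beta\le\Lambda_0$. A root has $3R$ children, each open under $\Pr_t$ with probability at most $tp'\le1/(3R)$. Hence $\Lambda(t)\le\Lambda_0$.

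*The probability of the evidence.* Let $P_0$ be the probability that the evidence occurs and all roots are 0. It is an explicit product.

Fix the set $S$ of roots that equal 1, and sum out the amplifiers. Each copy of a root in $S$ contributes a factor $L$, and equals 1 with reweighted probability $\phi$, independently of the other copies. The factors $L$ cancel against the prior odds. Writing $m(S)$ for the number of edges inside $S$, we obtain

$$\frac{\Pr[\mathcal E=e]}{P_0}=\sum_SF^{|S|}B^{m(S)},\qquad B=(1-\beta\phi^2)^R\le\frac1F.$$

Since $|S|-m(S)\le\iota(G)$, the sum lies between $F^{\iota(G)}$ and $2^NF^{\iota(G)}$. An approximation within a factor $4^N$ therefore determines $\iota(G)$ within $3N/\log_2F<\gamma N$. The network has $n=\Theta(N)$ hidden nodes, bounded depth and bounded degrees.

*Removing extreme probabilities.* Independently override each hidden node by a fair bit with probability $\theta$. This cannot increase any $p_v$.

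Each hidden node has boundedly many observed descendants. Thus $j$ overrides change the product of the weights by a factor of at most $K^j$, for some constant $K$. The probability of the evidence is consequently multiplied by a factor between $(1-\theta)^n$ and $(1+\theta K)^n$. For a small rational constant $\theta>0$, this factor lies in $[2^{-N},2^N]$. Approximation within $2^N$ remains NP-hard, and all conditional probabilities are now bounded away from 0 and 1.

*Conditional queries.* By the chain rule,

$$\Pr[\mathcal E=e]=\prod_j\Pr[E_j=e_j\mid E_1=e_1,\dots,E_{j-1}=e_{j-1}].$$

The observed nodes are sinks, so leaving some of them unobserved keeps the instance in the class. Polynomial-time randomized relative approximations of these factors would give $\mathbf{NP}\subseteq\mathbf{BPP}$, and hence $\mathbf{NP}=\mathbf{RP}$. □

**Corollary 9** *The hardness conclusions of Theorem 8 hold for each of the following classes:*

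1. *networks of load at most $1+c$, for any fixed $c>0$;*
2. *networks of depth at most $d$ with $\Lambda(1)\le C/d$, for an absolute constant $C$ and any sufficiently large fixed $d$.*

PROOF For part 1, take $t>\max(1,1/c)$ and $\Lambda_0=(1+c)(1-1/t)$. This exceeds $(1+1/t)(1-1/t)=1-1/t^2$.

For part 2, take $t=1$, $p=1/2$, $\sigma=1+\eta$ and $\beta=\eta$, for a small rational $\eta$. Then $\Lambda(1)\le2\eta$ and $1/p'=O(1/\eta)$. Recursion (9) becomes $z_{h+1}=z_h+z_h^2/4$, so a value $z$ doubles within $\lceil4/z\rceil$ steps. Starting from $z_0=\eta$, the required height is $O(1/\eta)$. The depth is $h+2$, which is at most $d$ when $\eta=C/(2d)$ and $C$ is a large enough integer. □

## 5 Conclusions

For binary belief networks, a large number of observations is not in itself an obstacle to approximate inference. If the load is below 1 by at least an inverse polynomial, posterior sampling and relative approximation of the probability of the evidence take randomized polynomial time. At every fixed load above 1, that approximation is NP-hard. Corollaries 6 and 9 also show that the margin in the definition of load cannot be removed, since the threshold for $\Lambda(1)$ has order $1/d$ at large depth $d$.

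Two questions remain open. First, sharpness at load 1 is obtained with large constant values of $t$ and $\sigma$. For one fixed common $t>1$, we have only located the threshold for $\Lambda(t)$ between $1-1/t$ and $1-1/t^2$. Second, our algorithm is randomized. We do not know whether the derandomization in [8] has a counterpart for unlimited evidence of load below 1.

## Appendix

### A.1: Proof of Corollary 2

Theorem 1, with $J$ the set of all observed nodes, gives the sampler. Each step takes polynomial time. Its rational random choices can be made from fair bits with exponentially small error, which we absorb into $\tau$.

Order the weights as $\omega_1,\dots,\omega_k$, and let $\sigma_*=\max_j\sigma_j$. By (1),

$$\Pr[\mathcal E=e]=\prod_{j=1}^km_j,\qquad m_j=\mathbf E_{\mu_{\{1,\dots,j-1\}}}\,\omega_j.$$

As in the reduction of counting to sampling [15], we estimate each factor separately. Average $\omega_j$ over $s=\lceil256k\sigma_*/\epsilon^2\rceil$ independent outputs of the sampler, run with $\tau=\epsilon/(8k\sigma_*)$. Let $Y$ be the product of the $k$ independent averages.

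The mean of the $j$th average differs from $m_j$ by at most $\tau\max\omega_j\le\tau\sigma_*m_j$. Hence $\mathbf EY$ is within relative error $\epsilon/4$ of $\Pr[\mathcal E=e]$. Each sample has relative variance at most $\sigma_*$, so

$$\frac{\operatorname{Var}Y}{(\mathbf EY)^2}\le\Big(1+\frac{\sigma_*}s\Big)^k-1\le\frac{\epsilon^2}{128}.$$

By Chebyshev's inequality, $Y$ is within relative error $\epsilon/4$ of its mean with probability at least $7/8$. It is then within relative error $\epsilon$ of $\Pr[\mathcal E=e]$. The median of $O(\ln(2/\delta))$ repetitions fails with probability at most $\delta$. Since $\sigma_*\le1/(1-\lambda)$, the running time is as stated.

For a conditional query on a hidden node $X$, also fix $X=x$. This cannot increase any $p_v$ or any original $\sigma_a$, and it removes the paths through $X$. The original weights therefore still satisfy (2). Place the weight of $X$ last in the order. It then enters none of the sampled distributions, and affects only $\sigma_*$, which is now at most $\max(\sigma_X,1/(1-\lambda))$. Estimate $\Pr[X=x,\mathcal E=e]$ and $\Pr[\mathcal E=e]$, each with parameters $\epsilon/3$ and $\delta/2$, and return their ratio. □
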